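# A short proof of the volume formulas for the RLT and SDP+RLT relaxations in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the reformulation-linearization technique (RLT) for two variables in the unit square, with and without a semidefinite programming (SDP) constraint. Anstreicher found the volumes of both regions for fixed values of the original variables, and showed by computer algebra that their five-dimensional volumes are 1/60 for RLT and 1/240 for SDP+RLT. We give short proofs of these results. For fixed values of the variables, the SDP+RLT volume comes from the area between a hyperbola and the corner of a rectangle. The value 1/240 then reduces to two Dirichlet integrals, which are evaluated by hand.

## 1 Introduction

Relaxations of nonconvex quadratically constrained quadratic programs commonly replace each product $x_ix_j$ by a new variable $X_{ij}$. For two variables with bounds $0\le x\le e$, the RLT constraints [7] on the symmetric matrix $X$ are

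$$\max\{0,\,x_i+x_j-1\}\le X_{ij}\le \min\{x_i,x_j\},\qquad 1\le i\le j\le 2, \tag{1}$$

and the SDP constraint [8] is

$$X-xx^T\succeq 0. \tag{2}$$

One way to measure what (2) adds to (1) is to compare volumes. Volume comparisons of relaxations go back to Lee and Morris [4] and are surveyed in [5]. Anstreicher [1, Theorems 1 and 2] computed the volumes defined by (1), and by (1) and (2) together, first for fixed $x$ and then with $x$ ranging over the unit square. In the second case exactly one quarter of the RLT region satisfies (2).

The argument in [1] treats $X_{12}$ as the innermost variable of integration. The bounds on $X_{12}$ from (2) contain square roots, and one must determine where they are tighter than the linear bounds from (1). This leads to three double integrals for the part of the region with $X_{12}\le x_1x_2$. The volume of the other part is stated with the details omitted, and the final integration over $x$ is done in Maple. We are not aware of another proof.

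The proof given here rests on two observations. First, if $X_{12}$ is held fixed then there are no competing bounds: the cross-section is a rectangle cut by one hyperbola. Second, the integral over $x$ can be unfolded onto the triangle $x_1+x_2\le1$, where the logarithms in the integrand can be replaced by a constant.

We retain from [1] the use of symmetry and the split at $X_{12}=x_1x_2$. It is also noted there, after the calculation, that the volumes of the two parts are related by the substitution of $1-x_2$ for $x_2$. The centered variables that we use are standard; see for example [6, Lemma 3.2]. A related volume, involving a second-order cone and bounds on a product, is computed in [3, Sect. 3.4]. None of the results of these papers is needed in our proofs.

In Sect. 2 we write the constraints in centered variables. In Sect. 3 we obtain the volumes for fixed $x$. We also prove that for $0<x_1\le x_2\le .5$ their ratio is at least $1/9$, as reported in [1] on the basis of a plot. In Sect. 4 we obtain the five-dimensional volumes.

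*Notation:* We write $\bar t=1-t$ for a scalar $t$, and $e=(1,1)^T$. For a symmetric matrix $Y$, $Y\succeq0$ means that $Y$ is positive semidefinite. Volumes are Lebesgue measure in the coordinates $(X_{11},X_{22},X_{12})$ or $(x_1,x_2,X_{11},X_{22},X_{12})$.

## 2 The RLT and SDP+RLT regions

Let $Y=X-xx^T$. For each $x$ this change of variables is a translation, so it preserves both the three- and the five-dimensional volumes. The constraints (1) become

$$-\min\{x_ix_j,\ \bar x_i\bar x_j\}\le Y_{ij}\le\min\{x_i\bar x_j,\ \bar x_ix_j\},\qquad 1\le i\le j\le2, \tag{3}$$

and (2) becomes

$$Y_{11}\ge0,\qquad Y_{22}\ge0,\qquad Y_{12}^2\le Y_{11}Y_{22}. \tag{4}$$

Each of (3) and (4) is unchanged if the two indices are exchanged, or if one $x_i$ is replaced by $\bar x_i$ and $Y_{12}$ by $-Y_{12}$. These operations preserve volume. They generate the eight symmetries of the square, whose images of

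$$D=\{x: 0<x_1\le x_2\le .5\}$$

tile the square up to a set of measure zero. It is therefore enough to consider $x\in D$, where

$$x_1x_2\le\bar x_1\bar x_2,\qquad x_1\bar x_2\le\bar x_1x_2. \tag{5}$$

For such $x$, the SDP+RLT region defined by (3) and (4) is

$$0\le Y_{11}\le x_1\bar x_1,\qquad 0\le Y_{22}\le x_2\bar x_2,\qquad -x_1x_2\le Y_{12}\le x_1\bar x_2,\qquad Y_{12}^2\le Y_{11}Y_{22}. \tag{6}$$

## 3 Volumes for fixed values of the original variables

The region (6) is the intersection of a cone and a box. We begin with the volume of such a set.

**Lemma 1** *Let $p,q,h>0$ with $h^2\le pq$. Then*

$$K(p,q,h)=\{(a,b,c): 0\le a\le p,\ \ 0\le b\le q,\ \ 0\le c\le h,\ \ c^2\le ab\}$$

*has volume*

$$pqh-\frac59h^3-\frac13h^3\ln\frac{pq}{h^2}. \tag{7}$$

*Proof* For $0<c\le h$, the cross-section at height $c$ is given by $c^2/q\le a\le p$ and $c^2/a\le b\le q$. Its area is

$$\int_{c^2/q}^{p}\Big(q-\frac{c^2}{a}\Big)\,da=pq-c^2-c^2\ln\frac{pq}{c^2}.$$

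This is the derivative of (7) with respect to $h$ at $h=c$, and (7) tends to $0$ as $h\to0$. □

**Theorem 1** (Anstreicher [1]) *Let $0<x_1\le x_2\le.5$. The set of $(X_{11},X_{22},X_{12})$ satisfying* (1) *has volume $x_1^2x_2$, and the set satisfying both* (1) *and* (2) *has volume*

$$\begin{aligned}
v(x)={}&x_1^2x_2(1-x_2)-\frac19x_1^3\big(6x_2^2-6x_2+5\big)+\frac13x_1^3\big((1-x_2)^3-x_2^3\big)\ln\frac{1-x_2}{x_2}\\
&-\frac13x_1^3\big((1-x_2)^3+x_2^3\big)\ln\frac{1-x_1}{x_1}.
\end{aligned}$$

*Proof* For $x\in D$ the constraints (1) define the box $[0,x_1]\times[0,x_2]\times[0,x_1]$, whose volume is $x_1^2x_2$.

Let $p=x_1\bar x_1$ and $q=x_2\bar x_2$. The plane $Y_{12}=0$ divides (6) into a mirror image of $K(p,q,x_1x_2)$ and the set $K(p,q,x_1\bar x_2)$. Since $pq=(x_1x_2)(\bar x_1\bar x_2)=(x_1\bar x_2)(\bar x_1x_2)$, the inequalities (5) show that Lemma 1 applies to both. Therefore

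$$v(x)=w(x_1,x_2)+w(x_1,\bar x_2),\qquad w(s,t):=s^2t^2\,\bar s\,\bar t-s^3t^3\Big(\frac59+\frac13\ln\frac{\bar s\,\bar t}{st}\Big). \tag{8}$$

It remains to collect terms. Using $x_2^3+\bar x_2^3=1-3x_2\bar x_2$, the polynomial terms in (8) sum to

$$x_1^2\bar x_1x_2\bar x_2-\frac59x_1^3(1-3x_2\bar x_2)=x_1^2x_2\bar x_2-\frac19x_1^3(5-6x_2\bar x_2).$$

With $L_i=\ln(\bar x_i/x_i)$, the logarithmic terms sum to

$$-\frac13x_1^3\big[x_2^3(L_1+L_2)+\bar x_2^3(L_1-L_2)\big].$$

Together these give the stated formula. □

The form (8) also makes it easy to bound the fraction $\rho(x)=v(x)/(x_1^2x_2)$ of the RLT region that satisfies (2). The following corollary is not used in the next section.

**Corollary 1** *If $0<x_1\le x_2\le.5$, then $\frac49\bar x_1\bar x_2\le\rho(x)<\bar x_1\bar x_2$. In particular $\rho(x)\ge1/9$, with equality only at $x_1=x_2=.5$.*

*Proof* Let $g(r)=1-\frac59r+\frac13r\ln r$. Then (8) can be written as

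$$\rho(x)=\bar x_1\bar x_2\left[x_2\,g\Big(\frac{x_1x_2}{\bar x_1\bar x_2}\Big)+\bar x_2\,g\Big(\frac{x_1\bar x_2}{\bar x_1x_2}\Big)\right],$$

and both arguments of $g$ lie in $(0,1]$ by (5). On this interval $g'(r)=\frac13\ln r-\frac29<0$, so $\frac49=g(1)\le g(r)<g(0^+)=1$. This proves the two bounds. Finally $\bar x_1\bar x_2\ge\frac14$, with equality only at $x_1=x_2=.5$, where both arguments equal $1$ and $\rho(x)=1/9$. □

## 4 Volumes over the unit square

We now let $x$ vary. Rather than integrating the expanded formula of Theorem 1 over $D$, we integrate the symmetric function $w$ over a larger triangle.

**Theorem 2** (Anstreicher [1]) *The set of $(x_1,x_2,X_{11},X_{22},X_{12})$ satisfying $0\le x\le e$ and* (1) *has volume $1/60$. The subset that also satisfies* (2) *has volume $1/240$.*

*Proof* By the symmetries of Sect. 2 and Theorem 1, the first volume is

$$8\int_0^{1/2}\!\!\int_0^{x_2}x_1^2x_2\,dx_1\,dx_2=\frac1{60},$$

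and the second is $V=8\iint_Dv$. Let $T=\{(s,t):s>0,\ t>0,\ s+t\le1\}$. The triangle $D$ and its reflection under $x_2\mapsto\bar x_2$ together form the half of $T$ in which $s\le t$. Since $w(s,t)=w(t,s)$, it follows from (8) that $V=4\iint_Tw$.

In the logarithm in $w$, pair $\bar s$ with $t$ and $\bar t$ with $s$:

$$\ln\frac{\bar s\,\bar t}{st}=\ln\frac{\bar s}{t}+\ln\frac{\bar t}{s}.$$

Both terms are nonnegative on $T$. For fixed $s$ the variable $t$ ranges over $(0,\bar s]$, and integration by parts gives

$$\int_0^{\bar s}t^3\ln\frac{\bar s}{t}\,dt=\frac14\int_0^{\bar s}t^3\,dt.$$

The same identity holds with $s$ and $t$ exchanged. In $\iint_T w$ we may therefore replace the logarithm by $\frac14+\frac14=\frac12$. Substituting $\bar s\,\bar t=(1-s-t)+st$, and noting that $1-\frac59-\frac16=\frac5{18}$, we obtain

$$V=4\iint_T\Big(s^2t^2(1-s-t)+\frac5{18}s^3t^3\Big)\,ds\,dt.$$

Dirichlet's formula states that $\iint_Ts^it^j(1-s-t)^k\,ds\,dt=i!\,j!\,k!/(i+j+k+2)!$ for nonnegative integers $i,j,k$. Hence

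$$V=4\Big(\frac{4}{7!}+\frac5{18}\cdot\frac{36}{8!}\Big)=\frac{4\cdot42}{8!}=\frac1{240}.\qquad\square$$

Anstreicher and Burer [2] proved that, for two variables, the set defined by $0\le x\le e$, (1) and (2) is the convex hull of $\{(x,xx^T):0\le x\le e\}$. Theorem 2 therefore also gives the volume of this convex hull.
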